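# Tight Precision Bounds for Single-Level Reformulations of Sequentially Cleared Markets with an Application to the Weighted-Sum Method

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-level problem with $n$ sequentially cleared markets can be merged into one single-level problem by giving the markets geometrically decreasing weights. The precision this requires grows linearly with $n$. We ask whether a different reformulation could avoid that growth. We consider every formulation that is convex once the leader's decision is fixed and has one block per market, with $W$ connecting variables between neighbouring blocks. Each block sees its own market's part of the decision and may otherwise be an arbitrary convex set. We construct linear markets that pass on a single $d$-bit integer. For $W\ge2$ and $d\ge50W\log_2(200nW)$, the best formulation of these markets needs $\Theta(nd/W)$ bits of precision. Each link must therefore carry, up to a constant factor, as many bits as all $n$ nominations together, although clearing the markets in turn passes only $d$. The instances have polynomial size for every fixed $W$. On them, the weighted-sum reformulation of Xia, Savelli and Morstyn is optimal up to a constant factor among formulations of bounded width.

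## 1. Introduction

Electricity, gas and carbon markets clear one after another, and each hands a nomination to the next. An operator that wants to anticipate the whole sequence faces what Xia, Savelli and Morstyn (2025) call a Mixed-Integer Multi-Level problem with Sequential Followers (MIMLSF). They extend the two-market method of Byeon and Van Hentenryck (2020) and Mitridati et al. (2019), and merge the $n$ markets into a single-level problem (SLP). In it, market $i$ has a weight of order $(1-\gamma)^{i-1}$, with $\gamma$ close to 1.

The SLP has two attractive features. Its only integer variables are the leader's, so its Benders subproblem is convex. In addition, neighbouring markets share only a few connecting variables. Its drawback is numerical. With three markets, the smallest weight in the case study of Xia et al. is already $10^{-8}$, against a solver tolerance of $10^{-9}$. Is this a defect of weighted sums, or is it the price of the two features?

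Earlier work studies the constants and tolerances of particular formulations. Sherali (1982) and Sugishita and Carvalho (2025) construct weights that are exact for lexicographic programs. Kleinert et al. (2020) prove that big-M constants are hard to verify. Beck et al. (2023) show that tiny violations can ruin the solution of a nonconvex bilevel problem. The theory of extended formulations (Yannakakis, 1991) does apply to all formulations at once, but it bounds size rather than precision. In the other direction, Kalai et al. (2016) encode arbitrary computations in linear programs with large gaps, using quasi-polynomially many variables. To our knowledge, no lower bound on precision was known that covers all convex reformulations of a chain of markets with few connecting variables.

This paper makes three contributions.

1. *A lower bound for all chain-structured reformulations.* Suppose the nominations have $d$ bits, with $d$ at least of order $W\log(nW)$. Then $W$ connecting variables need $\Omega(nd/W)$ bits each. The blocks may be linear, conic or arbitrary convex sets of any size. The connecting variables may carry information forwards, as nominations do, or backwards, as prices do.
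2. *A matching construction and its limits.* A formulation based on spherical codes attains the bound. We also show that the bound fails when nominations take few values or links are very wide.
3. *Optimality of geometric weights.* On our instances the SLP has three connecting variables and works with $O(nd)$ bits. No formulation of bounded width saves more than a constant factor.

Section 2 defines the instances and the formulations. Section 3 states the bounds, and Section 4 applies them to the SLP. Section 5 concludes. The proofs are in the appendices.

## 2. Chain-Structured Reformulations of the MIMLSF Problem

Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, $S=2^d$ and $Q=S-1$. In an MIMLSF, the leader chooses a binary vector $z$. Market $i$ then solves a linear program whose right-hand side is affine in $z$ and in the solution of market $i-1$.

In our instances, the leader chooses for each market a *table* $f_i:\{0,\dots,Q\}\to\{0,\dots,Q\}$. Each entry is written with $d$ binary variables, and we identify $z$ with $(f_1,\dots,f_n)$. Market $i$ receives the nomination $x_{i-1}$, with $x_0=0$, and solves

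$$
\begin{aligned}
\min_{g\in[0,1]^Q,\ x_i\ge0}\quad &4Q\sum_{k=1}^Q k\,g_k+x_i\\
\text{s.t.}\quad&\sum_{k=1}^Q g_k\ge x_{i-1},\\
&x_i\ge f_i(k)-Q(1-g_k+g_{k+1}),\qquad k=0,\dots,Q,
\end{aligned}\tag{1}
$$

where $g_0=1$ and $g_{Q+1}=0$. Offers $g_k$ are accepted in merit order, and the marginal offer selects the next nomination.

**Proposition 2.1.** *For every $z$, sequential clearing has a unique outcome. Its nominations are the integers $s_0=0$ and $s_i=f_i(s_{i-1})$.*

*Proof.* See Appendix A.

The instance has size polynomial in $n$ and $S$. If the markets are cleared in turn and each nomination is rounded, errors do not accumulate. We write $o(z)=s_n/Q\in[0,1]$ for the final outcome.

A *chain formulation of width $W$* assigns to each $i\in[n]$ and each table $f$ a convex set

$$K_i(f)\subseteq[-1,1]^W\times[-1,1]^W.$$

This is block $i$, projected onto its incoming and outgoing connecting variables. A *$\tau$-solution* for $z$ is a sequence of pairs satisfying

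$$
(a_i,a_i')\in K_i(f_i)\quad(i\in[n]),\qquad\|a_i'-a_{i+1}\|_\infty\le\tau\quad(i<n).\tag{2}
$$

It *reports* the first coordinate of $a_n'$. We make one assumption on all formulations.

**Assumption 1.** *Every $z$ has a $0$-solution that reports $o(z)$.*

A formulation *tolerates* $\tau$ if, for every $z$, every $\tau$-solution reports a value within $1/4$ of $o(z)$. It then works with $\log_2(1/\tau)$ *bits of precision*. Let $\beta^*(n,d,W)$ be the infimum of this number over all formulations of width $W$.

The definition is generous to the formulation. Constraints inside a block hold exactly, and only the links are perturbed. A variable shared by all markets costs one connecting variable. So does a constraint that sums over all markets. Because the connecting variables are scaled to $[-1,1]$, precision measures the ratio of their range to the tolerance. Replacing small weights by large variables therefore gains nothing.

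There are two real restrictions. First, block $i$ sees the leader's decision only through $f_i$. A block of unlimited size that saw all of $z$ could compute the answer alone. Second, the blocks are convex. With additional integer variables, each block could round its input, and $d+O(1)$ bits would suffice.

## 3. Precision Bounds for Chain Formulations

Table 1 lists the three cases treated in this section.

**Table 1.** Precision needed in three cases.

| Case | Requirement | Precision $\beta^*$ |
|---|---|---|
| I | $W\ge2$ and $d\ge50W\log_2(200nW)$ | $\Theta(nd/W)$ |
| II | $W=4$ and $S=o(\sqrt n)$ | $O(Sd\sqrt n)=o(nd)$ |
| III | $W\ge S$ | at most $\log_2(4n)$ |

### 3.1. Lower Bound for Case I

Let $\Omega$ be the set of decisions whose last table takes only the values $0$ and $Q$. Then $o(z)\in\{0,1\}$ on $\Omega$.

**Theorem 3.1.** *Let $M\ge100nW$ be an integer, and let $S\ge M^{50W}$. Then no chain formulation of width $W$ tolerates $M^{-n}$. In fact, at least three quarters of the decisions in $\Omega$ have an $M^{-n}$-solution whose report is wrong by more than $1/4$.*

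*Proof.* See Appendix B.

The idea is as follows. If a decision is handled correctly, duality supplies affine functions of the connecting variables that cannot increase along the chain. We disclose information about a random decision, market by market. Disclosing the approximate position of the connecting variables costs $O(W\log M)$ bits. It shrinks these functions by a factor $M$ on the decisions that remain possible. The next table then restores the uncertainty about the nomination. At the last market, the functions are too small to separate the right outcome from the wrong one.

The main difficulty is that connecting variables may encode predictions about later tables. We handle this by further disclosures that each concern one table, so that the tables stay independent.

The proof borrows three techniques. These are the entropy analysis of pointer chasing (cf. Nisan and Wigderson, 1993), conditioning until correlations disappear (Raghavendra and Tan, 2012), and outlier removal (Dunagan and Vempala, 2004).

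### 3.2. Matching Upper Bound for Case I

Encode the $S$ nominations as well-separated points on a sphere, and take the convex hull of each market's response.

**Theorem 3.2.** *For every $W\ge2$,*

$$\beta^*(n,d,W)\le(n-1)\Big(2+\frac{2d}{W-1}\Big)+\log_2(4\sqrt W).$$

**Corollary 3.3.** *In Case I,*

$$\frac{nd}{100}\le W\,\beta^*(n,d,W)\le5nd.$$

*In particular, for each fixed $W\ge2$ there are instances of size polynomial in $n$ with $\beta^*=\Theta(n\log n)$.*

*Proof.* See Appendix C.

### 3.3. Upper Bounds for Cases II and III

Theorem 3.1 requires $S$ to be large relative to both $n$ and $W$. Neither dependence can be removed.

**Proposition 3.4.** *We have $\beta^*(n,d,4)=O(Sd\sqrt n)$. If $W\ge S$, then $\beta^*(n,d,W)\le\log_2(4n)$.*

*Proof.* See Appendix C.

The first construction composes about $\sqrt n$ consecutive tables before applying them to the nomination, much as blocked summation reduces round-off. It shows that errors need not grow by a fixed factor at every market. Theorem 3.1 excludes all such regroupings once $S$ is large enough.

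## 4. Application to the Weighted-Sum Reformulation

The SLP uses the weights $\gamma_i=\gamma(1-\gamma)^{i-1}$ for $i<n$ and $\gamma_n=(1-\gamma)^{n-1}$. It imposes primal feasibility, dual feasibility and strong duality for the weighted sum of the markets. Products with $z$ are linearized by McCormick inequalities, whose bounds we take to be valid.

For the markets (1), the SLP splits into blocks joined by three variables:

- the nomination $x_i$;
- the multiplier $\pi_{i+1}$ of the next market's demand constraint;
- the running sum of the strong duality constraint.

**Theorem 4.1.** *Let $1-\gamma=1/(10S^2)$, and divide the three connecting variables by $4S^3$. Then the SLP is a chain formulation of width $3$ that satisfies Assumption 1 and tolerates*

$$\tau=\frac{(10S^2)^{1-n}}{160\,nS^5}.$$

*It therefore works with $O(nd)$ bits of precision.*

*Proof.* See Appendix D.

By Corollary 3.3, this is optimal up to a constant factor for every fixed width in Case I. Other weights do not remove the linear growth in $n$. Neither do exact convex hulls of the markets, conic constraints, or any number of auxiliary continuous variables inside the blocks. To avoid it, a formulation must widen its links, add integer variables, or give up the block structure.

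## 5. Conclusion

The vanishing weights of the SLP reflect a limit on chain-structured convex reformulations in general. On the instances studied here, merging $n$ markets multiplies the number of bits needed on each link by $\Theta(n)$. Geometric weights attain this order.

The result is asymptotic and concerns a constructed family of markets. We have not optimized its constants, and it makes no numerical prediction for a three-market case study. We have also not determined $\beta^*$ for widths between Cases I and III. In particular, it remains open how quickly $W$ must grow, on instances of polynomial size, before $O(\log n)$ bits suffice.

## Appendix A. Proof of Proposition 2.1

Fix a table $f$ and an integer $s\in[0,Q]$. Let $g^*$ consist of $s$ ones followed by zeros. Then $(g^*,f(s))$ is feasible for input $s$.

Let $(g,x)$ be feasible for a real input $\tilde s$, and put $r=\|g-g^*\|_1$. We have

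$$
\sum_kk(g_k-g_k^*)=\sum_k\big(k-s-\tfrac12\big)(g_k-g_k^*)+\big(s+\tfrac12\big)\Big(\sum_kg_k-s\Big)\ge\frac r2-S|\tilde s-s|.
$$

Row $k=s$ of (1) gives $x-f(s)\ge-Qr$. Hence

$$
\begin{aligned}
\operatorname{cost}(g,x)-\operatorname{cost}(g^*,f(s))&\ge2Qr+x-f(s)-4S^2|\tilde s-s|\\
&\ge\max\{Qr,\,|x-f(s)|\}-4S^2|\tilde s-s|.
\end{aligned}\tag{A.1}
$$

For $\tilde s=s$, this shows that $(g^*,f(s))$ is the unique optimum. ∎

## Appendix B. Proof of Theorem 3.1

Give $\Omega$ the uniform distribution, so that all table entries are independent. Entropy $H$ and mutual information $I$ are measured in nats. Write $z_{\le i}=(f_1,\dots,f_i)$, and put

$$\tau=\tfrac12M^{-n},\qquad J=M^{14W},\qquad L=M^{32W}.$$

### B.1. Discretization and Duality

For each $z\in\Omega$, fix a $0$-solution that reports $o(z)$. Round its points $a_1,a_1',\dots,a_n'$ to the nearest points of $\tau\mathbb Z^W$, and call the results $u_0(z),\dots,u_n(z)$. They remain in the cube, and the report is unchanged. Define

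$$v_t=(u_{t-1},u_t),\qquad R_t(f)=\{v_t(z):z\in\Omega,\ f_t=f\}.$$

The $v_t$ lie in a grid $V\subset\mathbb R^{2W}$ of $(4M^n+1)^{2W}$ points, so $\ln(|V|+1)\le M^2$.

Call $z\in\Omega$ *safe* if all its $M^{-n}$-solutions report within $1/4$ of $o(z)$.

**Lemma B.1.** *For each safe $z$ there are affine functions $N_0,\dots,N_n$ on $\mathbb R^W$ with the following properties.*

1. *$N_0\equiv1/4$, and $N_t(a')\le N_{t-1}(a)$ for all $(a,a')\in R_t(f_t)$.*
2. *$N_n(u_n(z'))\ge|o(z')-o(z)|$ for all $z'\in\Omega$.*
3. *For $1\le t<n$, we have $N_t(u)=\nu_t\cdot(1,u)$ with $\|\nu_t\|_1\le1/\tau$.*

*Proof.* Let $\operatorname{err}(u)$ be the first coordinate of $u$ if $o(z)=0$, and one minus that coordinate otherwise. Consider the linear program that maximizes $\operatorname{err}(a_n')$ subject to (2), with $\operatorname{conv}R_t(f_t)$ in place of $K_t(f_t)$.

Each point of $\operatorname{conv}R_t(f_t)$ is within $\tau/2$ of a point of $K_t(f_t)$, with the same report when $t=n$. A feasible point thus gives a $2\tau$-solution, so the optimal value is at most $1/4$. By duality, there are $\lambda_1,\dots,\lambda_{n-1}$ with

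$$
\max\Big[\operatorname{err}(a_n')+\sum_{t<n}\lambda_t\cdot(a_t'-a_{t+1})\Big]+\tau\sum_{t<n}\|\lambda_t\|_1\le\tfrac14,
$$

where the maximum is over independent choices of $(a_t,a_t')\in R_t(f_t)$.

Put $N_0=1/4$, $N_t(u)=\lambda_t\cdot u+c_t$ for $1\le t<n$, and $N_n=\operatorname{err}+c_n$. Choose $c_1,\dots,c_n$ successively so that $N_t(a')-N_{t-1}(a)$ has maximum $0$ on $R_t(f_t)$. This gives property 1. Summing the maxima gives $c_n\ge\tau\sum_t\|\lambda_t\|_1\ge0$, which proves property 2.

Along the path of $z$ itself,

$$\tfrac14\ge N_1(u_1(z))\ge\dots\ge N_n(u_n(z))=c_n\ge0.$$

So for $t<n$ we have $\|\lambda_t\|_1\le1/(4\tau)$ and $|c_t|\le1/4+\|\lambda_t\|_1$. This proves property 3. ∎

### B.2. Outlier Removal

**Lemma B.2.** *Let $y\in[-1,1]^{W+1}$ be a random vector on a finite probability space, and let $E^0$ be an event. There is an event $E\subseteq E^0$ with $\Pr(E^0\setminus E)\le1/M$ such that, whenever $\|\nu\|_1\le1/\tau$,*

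$$\max_E|\nu\cdot y|\le2M^4\,\mathbb E\big[1_E|\nu\cdot y|\big]+2M^2.$$

*A maximum over the empty set is taken to be $0$.*

*Proof.* Put $\Gamma(A)=\mathbb E[1_Ayy^T]+\tau^2\mathrm{Id}$. Starting from $A=E^0$, repeatedly replace $A$ by

$$A'=A\cap\{y^T\Gamma(A)^{-1}y\le M^4\}.$$

By Markov's inequality, each step removes probability at most $(W+1)/M^4\le M^{-3}$. Stop with $E=A'$ as soon as $\det\Gamma(A')>\frac12\det\Gamma(A)$. All eigenvalues lie in $[\tau^2,W+2]$. The number of steps is therefore at most $1+(W+1)\log_2((W+2)/\tau^2)\le M^2$.

At the last step $\Gamma(E)\preceq\Gamma(A)$, so the determinant condition gives $\Gamma(A)\preceq2\Gamma(E)$. Let $m=\max_E|\nu\cdot y|$. By the Cauchy–Schwarz inequality,

$$m^2\le M^4\,\nu^T\Gamma(A)\nu\le2M^4\big(m\,\mathbb E[1_E|\nu\cdot y|]+1\big).$$

This implies the claim. ∎

### B.3. The Disclosure Process

We build a *transcript*, which is a function of $z$, in stages $i=1,\dots,n-1$. Let $T_i$ be the transcript after stage $i$, with $T_0$ empty. A *class* of a transcript is a set of decisions on which it takes one given value.

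Each message of stage $i$ will be a function of the earlier messages and of either $z_{\le i}$ or a single table $f_t$ with $t>i$. By induction, at any moment of stage $i$,

$$z_{\le i},\ f_{i+1},\ \dots,\ f_n\ \text{ are independent given the transcript.}\tag{B.1}$$

**Start of stage $i$.** Put $y_i=(1,u_i)$ and $E_0=\Omega$. Within each class of $T_{i-1}$, apply Lemma B.2 to $y_i$ and $E_{i-1}$. This defines $E_i\subseteq E_{i-1}$ with $\Pr(E_i)\ge1-i/M$.

For each class, let $P$ be the convex hull of $0$ and the points $\pm y_i(z')$, where $z'\in E_i$ ranges over the class. Partition $P$ into cells so that two points of the same cell differ by an element of $M^{-6}P$. By the volume bound for covering a symmetric convex body, $(1+4M^6)^{W+1}\le J$ cells suffice.

**One round of stage $i$.** Let $T$ be the current transcript. Let $C$ be the index of the cell containing

$$e=\mathbb E[1_{E_i}y_i\mid z_{\le i},T]\in P.$$

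For each $t>i$ and each cell index $c$, look for a set $U\subseteq V$, cut out by an open halfspace, such that

$$U\cap R_t(f_t)=\emptyset,\qquad\Pr(v_t\in U\mid T,\,C=c)>M^{-7}.$$

Let $Y_t(c)$ be the first such set in a fixed order. Put $Y_t(c)=\emptyset$ if there is none, or if $c$ has conditional probability zero. The list $Y_t=(Y_t(c))_c$ depends only on $f_t$ and $T$. Now consider the unconditional quantity $\sum_{t>i}\Pr(Y_t(C)\ne\emptyset)$.

- If it exceeds $1/M$, append all the lists $Y_t$, but not $C$. Start a new round, in which $e$ and $C$ are recomputed.
- Otherwise, append only $C$ and end the stage.

Call $z$ *regular* if all $Y_t(C)$ are empty in the last round of every stage. Then $\Pr(z\text{ is not regular})\le n/M\le0.01$.

**Lemma B.3.** *Every stage ends, and $H(T_{n-1})\le M^{30W}$.*

*Proof.* In stage $i$, consider the potential $\Phi=\sum_{t>i}H(v_t\mid z_{\le i},T)$, which lies in $[0,M^3]$. The index $C$ is a function of $z_{\le i}$ and $T$. By (B.1), $Y_t$ is independent of $z_{\le i}$ given $(T,C)$. Hence

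$$I(Y_t;v_t\mid z_{\le i},T)=I(Y_t;v_t,z_{\le i}\mid T,C)\ge I(Y_t;v_t\mid T,C).$$

We always have $v_t\in R_t(f_t)$. So if $Y_t(C)\neq\emptyset$, learning $Y_t$ excludes a set of values of $v_t$ that had conditional probability above $M^{-7}$. The relative entropy of the new conditional law with respect to the old one is then at least $-\ln(1-M^{-7})\ge M^{-7}$. Thus

$$I(Y_t;v_t\mid T,C)\ge M^{-7}\Pr(Y_t(C)\ne\emptyset).$$

Each round other than the last lowers $\Phi$ by more than $M^{-8}$. There are therefore at most $M^{11}$ such rounds.

By Sauer's lemma, halfspaces cut out at most $(|V|+1)^{2W+1}$ subsets of $V$. So each list $Y_t$ has entropy at most $JM^3$. In total,

$$H(T_{n-1})\le n\,(M^{11}\cdot nJM^3+\ln J)\le JM^{16}\le M^{30W}.\qquad∎$$

### B.4. The Outcome Remains Uncertain

**Lemma B.4.** *Let $q=\Pr(o=1\mid T_{n-1})$. Then $\mathbb E|q-\frac12|\le0.02$.*

*Proof.* Call a value $\sigma$ *heavy at stage $i$* if $\Pr(s_i=\sigma\mid T_i)>1/L$, and *light* otherwise. Let $h_i$ be the probability that $s_i$ is heavy at stage $i$. We show that $h_i\le2i/M$.

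Let $T$ be the transcript of stage $i$ just before $C$ is appended. Given $T$, let $Z$ be the set of values that become heavy for some outcome of $C$. Then $|Z|/S\le JL/S\le1/M$. For $i=1$, the value $s_1$ is uniform given $T$, so $h_1\le1/M$.

Let $i\ge2$. The messages added since $T_{i-1}$ concern only tables $f_t$ with $t>i$. So, given $T$, the value $s_{i-1}$ is independent of $f_i$ and has the same law $p$ as given $T_{i-1}$.

Let $\Delta(\sigma)$ be the total variation distance between the law of $f_i(\sigma)$ given $T$ and its unconditional law. The entries of $f_i$ are independent. Pinsker's inequality and Lemma B.3 therefore give

$$\mathbb E\sum_\sigma\Delta(\sigma)^2\le I(f_i;T)\le M^{30W}.$$

The values that are light at stage $i-1$ satisfy $\sum p(\sigma)^2\le1/L$. By the Cauchy–Schwarz inequality,

$$\mathbb E\sum_{\sigma\text{ light}}p(\sigma)\Delta(\sigma)\le(M^{30W}/L)^{1/2}\le1/M.\tag{B.2}$$

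Consequently, $h_i\le\Pr(f_i(s_{i-1})\in Z)\le h_{i-1}+2/M$.

Inequality (B.2) holds in the same way for $f_n$ and $s_{n-1}$ given $T_{n-1}$. Each entry of $f_n$ is uniform on $\{0,Q\}$. Hence $\mathbb E|q-\frac12|\le h_{n-1}+1/M\le2n/M\le0.02$. ∎

The sum $|q-\frac12|+\Pr(\Omega\setminus E_{n-1}\mid T_{n-1})$ has expectation at most $0.03$. It exceeds $0.15$ with probability at most $0.2$. So at least a fraction $0.79$ of the decisions $z$ are regular and satisfy

$$
\Pr_{z'}\big(z'\in E_{n-1},\ o(z')\ne o(z)\ \big|\ T_{n-1}(z')=T_{n-1}(z)\big)\ge0.35.\tag{B.3}
$$

It remains to show that no such $z$ is safe.

### B.5. The Contradiction

Suppose that such a $z$ is safe, and take its functions $N_t$ from Lemma B.1. They are fixed from now on. Let $\mathbb E_i$ and $\Pr_i$ refer to a uniform $z'$ in the class of $T_i$ that contains $z$. Define

$$
m_i=\max\{|N_i(u_i(z'))|:z'\in E_i,\ T_{i-1}(z')=T_{i-1}(z)\},
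$$

$$
F_i=\{N_i(u_i)\ge N_{i+1}(u_{i+1})\ge\dots\ge N_n(u_n)\},\qquad B_i=\mathbb E_i\big[1_{E_i\cap F_i}N_i(u_i)\big].
$$

For $t>i$, the set $\{(a,a'):N_t(a')>N_{t-1}(a)\}$ misses $R_t(f_t)$, and it is empty or an open halfspace. Since $z$ is regular, $v_t$ lies in it with $\Pr_i$-probability at most $M^{-7}$. Hence

$$\Pr\nolimits_i(F_i)\ge1-M^{-6}.\tag{B.4}$$

On $F_i$, all the values $N_t(u_t)$ with $t\ge i$ are at least $|o(z')-o(z)|\ge0$. By (B.3) and (B.4), $B_{n-1}>0.3$. We now bound $B_{n-1}$ from above.

*Effect of the cell.* If $z'_{\le i}=z_{\le i}$, property 1 gives $N_i(u_i(z'))\le1/4$. So in the last round of stage $i$ we have $\nu_i\cdot e(z)\le1/4$. For every $z'$ in the same class of $T_i$, the point $e(z')$ lies in the same cell as $e(z)$. Since $|\nu_i\cdot y|\le m_i$ on $P$, we get $\nu_i\cdot e(z')\le1/4+M^{-6}m_i$.

Averaging over the class gives the same bound for $\mathbb E_i[1_{E_i}N_i(u_i)]$. With (B.4),

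$$B_i\le\tfrac14+2M^{-6}m_i.\tag{B.5}$$

*Passage to the next link.* Let $i\le n-2$. We have $E_{i+1}\subseteq E_i$, and $0\le N_{i+1}(u_{i+1})\le N_i(u_i)$ on $F_i$. Thus

$$\mathbb E_i\big[1_{E_{i+1}}|N_{i+1}(u_{i+1})|\big]\le B_i+M^{-6}m_{i+1}.$$

Lemma B.2 and property 3 give $m_{i+1}\le2M^4(B_i+M^{-6}m_{i+1})+2M^2$. Rearranging and using (B.5),

$$m_{i+1}\le4M^4B_i+4M^2\le2M^4+m_i/M.$$

Property 3 also gives $m_1\le1/\tau=2M^n$. Therefore $m_{n-1}\le4M^4+2M^2\le5M^4$. By (B.5), $B_{n-1}\le1/4+10/M^2<0.3$, a contradiction. ∎

## Appendix C. Proofs of the Upper Bounds

**Proof of Theorem 3.2.** Let $\rho=S^{-1/(W-1)}$, and take a maximal $\rho$-separated subset of the unit sphere in $\mathbb R^W$. The balls of radius $\rho$ around its points cover the sphere, so their projections cover the unit ball of $\mathbb R^{W-1}$. By volume, the set has at least $S$ points. Label $S$ of them $\phi(0),\dots,\phi(Q)$, and let

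$$K_i(f)=\operatorname{conv}\{(\phi(\sigma),\phi(f(\sigma))):0\le\sigma\le Q\}.$$

In the first block use only $\sigma=0$. In the last block replace $\phi(f(\sigma))$ by $(f(\sigma)/Q,0,\dots,0)$. Assumption 1 holds.

Write each pair of a $\tau$-solution as a convex combination of these points. Let $\omega_i$ be the weight that block $i$ puts on $\sigma\ne s_{i-1}$. Then $\omega_1=0$, and for $i\ge2$,

$$\tfrac12\rho^2\omega_i\le1-\phi(s_{i-1})\cdot a_i\le1-\phi(s_{i-1})\cdot a_{i-1}'+\sqrt W\tau\le2\omega_{i-1}+\sqrt W\tau.$$

The report is therefore wrong by at most $\omega_n\le\sqrt W\tau(4/\rho^2)^{n-1}$. Setting this bound equal to $1/4$ proves the theorem. ∎

**Proof of Corollary 3.3.** Apply Theorem 3.1 with $M=2^{\lfloor d/(50W)\rfloor}\ge100nW$. This gives $\beta^*\ge n\log_2M\ge nd/(100W)$. Theorem 3.2 gives $\beta^*\le4nd/W+2n+\log_2(4\sqrt W)\le5nd/W$. For the last statement, take the smallest $d$ allowed in Case I. ∎

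**Proof of Proposition 3.4.** If $W\ge S$, use coordinate vectors as the points $\phi(\sigma)$ above. Then $\omega_i\le\omega_{i-1}+\tau$, so $1/(4n)$ is tolerated.

For $W=4$, encode both tables and nominations as points of the unit circle with separation $\rho=S^{-S}$. Put $\Lambda=4/\rho^2$ and $\ell=\lceil\sqrt n\rceil$. Call blocks $1$ and $n$, and the blocks whose index is a multiple of $\ell$, *checkpoints*. Each link has two planar registers. One encodes the nomination $\sigma$ produced by the latest checkpoint. The other encodes the composition $h$ of the tables since that checkpoint.

An ordinary block copies the $\sigma$-register and applies $\operatorname{conv}\{(\phi(h),\phi(f\circ h))\}$ to the $h$-register. A checkpoint is the convex hull of the encoded transitions $(\sigma,h)\mapsto(f(h(\sigma)),\mathrm{id})$. The first block uses only $(0,\mathrm{id})$, and the last reports $f(h(\sigma))/Q$.

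Measure the error of a register as one minus its inner product with the true code point. As in Theorem 3.2, bounds $(\varepsilon_\sigma,\varepsilon_h)$ on these errors become

$$
\big(\varepsilon_\sigma+2\tau,\ \Lambda(\varepsilon_h+2\tau)\big)\qquad\text{and}\qquad\big(\Lambda(\varepsilon_\sigma+\varepsilon_h+4\tau),\ 0\big)
$$

after an ordinary block and after a checkpoint, respectively. The first entry of the checkpoint bound also bounds the error of the report.

Thus $\varepsilon_h\le4\Lambda^\ell\tau$ throughout. There are at most $\sqrt n+2$ checkpoints, so the final error is $\Lambda^{O(\sqrt n)}\tau$. Finally, $\log_2\Lambda=O(Sd)$. ∎

## Appendix D. Proof of Theorem 4.1

Let $\mathrm{OPT}$ be the weighted cost of the true outcome. Consider a primal point that is feasible when market $i$ receives $x_{i-1}+p_i$, where $p_1=0$. Since $\gamma_{i+1}/\gamma_i\le1/(8S^2)$, the weighted sum of the inequalities (A.1) gives

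$$
\text{weighted cost}-\mathrm{OPT}\ge\tfrac12\sum_i\gamma_i|x_i-s_i|-4S^2\|p\|_1.\tag{D.1}
$$

*Assumption 1.* Taking $p=0$ shows that the true outcome is optimal for the weighted program. Its optimal value is a convex function of $p$. This function lies above the concave function $\mathrm{OPT}-4S^2\|p\|_1$ and touches it at $0$. By separation, it has a subgradient at $0$ with entries bounded by $4S^2$. So some optimal dual solution has $0\le\pi_i\le4S^2$ for all $i\ge2$.

By complementary slackness, market $i$ contributes $\pi_ix_{i-1}-\pi_{i+1}x_i$ to the duality gap, where $\pi_{n+1}=0$. The running sum is therefore $-\pi_{i+1}x_i$. All three connecting variables are bounded by $4S^3$ in absolute value. With the last block reporting $x_n/Q$, Assumption 1 holds.

*Tolerance.* In a $\tau$-solution, the unscaled mismatches are at most $\kappa=4S^3\tau$. Take each market's primal and dual variables from its own block. They have three properties.

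- The primal point satisfies (D.1) with $\|p\|_1\le n\kappa$.
- The dual point violates only the constraints belonging to the columns $x_i$, each by at most $\kappa$. Weak duality against the true outcome bounds its objective by $\mathrm{OPT}+nQ\kappa$.
- By the running sums, the weighted cost exceeds the dual objective by at most $n\kappa$.

Combining these gives

$$\tfrac12\gamma_n|x_n-s_n|\le n\kappa(1+Q+4S^2)\le20nS^5\tau.$$

Since $\gamma_n=(10S^2)^{1-n}$, the stated $\tau$ gives $|x_n-s_n|\le1/4$. ∎

## References

Beck, Y., Bienstock, D., Schmidt, M., Thürauf, J., 2023. On a computationally ill-behaved bilevel problem with a continuous and nonconvex lower level. *Journal of Optimization Theory and Applications* 198.

Byeon, G., Van Hentenryck, P., 2020. Unit commitment with gas network awareness. *IEEE Transactions on Power Systems* 35.

Dunagan, J., Vempala, S., 2004. Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences* 68.

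Kalai, Y.T., Raz, R., Regev, O., 2016. On the space complexity of linear programming with preprocessing. *Proceedings of ITCS*.

Kleinert, T., Labbé, M., Plein, F., Schmidt, M., 2020. There's no free lunch: on the hardness of choosing a correct big-M in bilevel optimization. *Operations Research* 68.

Mitridati, L., Van Hentenryck, P., Kazempour, J., 2019. A bid-validity mechanism for sequential heat and electricity market clearing. arXiv:1910.08617.

Nisan, N., Wigderson, A., 1993. Rounds in communication complexity revisited. *SIAM Journal on Computing* 22.

Raghavendra, P., Tan, N., 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proceedings of SODA*.

Sherali, H.D., 1982. Equivalent weights for lexicographic multi-objective programs: characterizations and computations. *European Journal of Operational Research* 11.

Sugishita, N., Carvalho, M., 2025. Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126.

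Xia, Y., Savelli, I., Morstyn, T., 2025. Scalable multi-level optimization for sequentially cleared energy markets with a case study on gas and carbon aware unit commitment. arXiv:2502.13643.

Yannakakis, M., 1991. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43.
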